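# APPROXIMATING MINIMUM VALUE STATES OF NORM-BOUNDED CONVOLUTIONAL NETWORKS: AVERAGE VERSUS MAX POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minimum Value State (MVS) problem asks for a valid game state on which the value head of an actor-critic network is smallest. The integer program introduced for it admits only average pooling, because max pooling is costly to encode. We ask whether this choice changes the complexity of the problem itself. We consider convolutional ReLU networks with $L$ pooling stages and constant bounds on the channels, filter size, layers per stage and final feature map. Here $O(L)$ shared filters describe a function of $\Theta(4^L)$ squares. With average pooling, we find a valid state, in compressed form, whose value exceeds the minimum by at most $\varepsilon$ times the path norm. The running time is $2^{O(1/\varepsilon)}$ times a polynomial in the length of the weight list. Hence, if the weights of each unit have $\ell_1$-norm at most one, every constant additive error is attainable in polynomial time. With max pooling, the same task is **NEXP-hard** for some constant error. It is also **NEXP-hard** with average pooling once the bound on the filters is any constant above one. These separations need no complexity assumption.

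***Index Terms***— Actor-Critic, Minimum Value State, Pooling, Approximation Scheme, Path Norm

## 1. INTRODUCTION

Agents for board games commonly rely on a convolutional neural network (CNN) to predict the value of a position [2]. Velasquez et al. [1] proposed searching such a network for its worst position and training on the result. They named this search the Minimum Value State (MVS) problem, proved it **NP-hard**, and attacked it with an integer linear program (ILP) that carries no guarantee of optimality.

Their hardness proof builds a separate unit for every edge of a graph, whereas their ILP is written for CNNs, which reuse a few filters across the board. The ILP also excludes max pooling, which would need extra binary variables. This exclusion looks like a matter of encoding. A maximum can be computed by a few ReLUs, and both kinds of pooling are 1-Lipschitz in the $\ell_\infty$ norm. We ask whether there is more to it: *for a CNN given by its filters, does the choice of pooling change the complexity of MVS?*

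It does. For the networks of Definition 2.1, the complexity of approximating the minimum value is as follows.

| Pooling | $\ell_1$ bound on filters | Constant additive error |
|---|---|---|
| Average | $1$ | Polynomial time, for every constant |
| Average | Any fixed $g>1$ | **NEXP-hard** |
| Max | $1$ | **NEXP-hard**, for some constant |

We make three contributions. First, we prove the two hardness results, and show that exact MVS is **NEXP-complete** even in the first row. Second, we give the approximation scheme. It respects the placement rules and piece limits listed in [1], as well as the liberty rule of Go, although it never writes down the board. Third, we show that its dependence on $\varepsilon$ is optimal under Gap-ETH in the variant where batch normalization depends on position.

The algorithm rests on one property of the ReLU: whatever it clips is lost from its range. The nonlinearity of all layers together is therefore bounded independently of the depth (Lemma 3.2). A maximum is nonlinear without losing any range.

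### 1.1. Related Work

Optimizing over ReLU networks is **NP-hard** [3], and exact methods typically use integer programming [4]. Recent work shows that the problem is W[1]-hard in the input dimension and admits no multiplicative approximation [5], and that hardness persists at width four [6]. These results concern networks that are written out unit by unit. **NEXP**-hardness by tiling has been shown for transformer encoders [7]. Our reduction starts from the tiling theorem of Gottesman and Irani [8].

The closest algorithmic work is that of Marathe et al. [9], who extend Baker's shifting technique [10] to succinctly specified planar problems. Their objectives are sums of local terms, so cutting the instance into pieces of side $k$ loses a fraction $O(1/k)$ once. A CNN is nonlinear at $L$ nested scales. Paying that loss at every scale would require $k=\Omega(L)$ and time exponential in $L$. We are not aware of a published approximation scheme for such networks, or of a complexity separation between the two pooling operations for this problem.

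We borrow several tools: shifted quadtrees [11], a small deterministic family of shifts [12], the trimming of lists of partial solutions [13], and border states for Go [14]. Grading the precision along a cell boundary is in the spirit of [15]. The path norm [16, 17] and interval bound propagation [18] are standard. It is known that norm-constrained ReLU networks cannot be nonlinear without attenuating their input [19, 20]. Lemma 3.2 is a quantitative form of that observation.

## 2. THE COMPLEXITY OF MINIMIZING A CONVOLUTIONAL VALUE HEAD

**Definition 2.1** (Network)**.** A *shape* is a tuple $(K,c,m,r,q)$ of positive integers, which we treat as constants. A network with $L\ge1$ stages reads a state $s\in\{0,1\}^{n\times n\times K}$, where $n=q2^L$.

- A stage consists of one to $m$ convolutional layers, followed by $2\times2$ pooling with stride two.
- A convolutional layer has at most $c$ filters of size $(2r+1)\times(2r+1)$, with stride one, zero padding, one bias per filter and ReLU activations. Per-channel batch normalization is folded into the filters and biases.
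- The final $q\times q$ feature map passes through arbitrary fully-connected ReLU layers to a linear unit with output $v(s)$.

The network is *$g$-bounded* if every filter has $\ell_1$-norm at most $g$ and the weights into every fully-connected unit, including the output, have $\ell_1$-norm at most one.

**Definition 2.2** (Valid State)**.** An entry equal to one is a *piece*. A state is *valid* if it obeys the following rules.

- **(V1)** The vector at each square $p$ lies in a nonempty set $\Sigma_p\subseteq\{0,1\}^K$ that is closed under removing pieces. This set depends only on the parities of the coordinates of $p$ and on whether $p$ is in the first or last row.
- **(V2)** Plane $a$ holds at most $N_a$ pieces.
- **(V3)** (Optional, for Go.) Every connected group of stones of one color is adjacent to an empty square.

An instance lists the rational weights and the rules in binary. We write $I$ for its length and $v^*$ for the minimum of $v$ over valid states. Removing pieces preserves validity. For (V3), note that every fragment of a broken group touches the vacated square.

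**Theorem 2.3.** *There are a shape and a constant $\varepsilon_0>0$ for which the following hold, even when all states are valid.*

1. *For 1-bounded networks with max pooling, it is **NEXP-hard** to distinguish $v^*=0$ from $v^*\ge\varepsilon_0$.*
2. *For every rational $g>1$ and $g$-bounded networks with average pooling, it is **NEXP-hard** to distinguish $v^*=0$ from $v^*\le-1$.*
3. *For 1-bounded networks with average pooling, deciding whether $v^*<0$ is **NEXP-complete**. Unless **EXP** = **NEXP**, the value $v^*$ cannot be approximated within $\varepsilon$ in time polynomial in $I$ and $1/\varepsilon$.*

By the time hierarchy theorem, the **NEXP**-hard problems above have no deterministic polynomial-time algorithm.

*Proof.* Gottesman and Irani [8] give a fixed finite set of tiles, with horizontal and vertical adjacency constraints and a distinguished tile $t_1$, for which the following problem is **NEXP-complete**: given $N$ in binary, can the $N\times N$ grid be tiled with $t_1$ in its four corners?

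Let $b=2^{L_0}$ be the least power of two with $b\ge N+2$. Take $q=r=1$ and $m=2$, and divide the board into aligned $b\times b$ blocks. Some planes encode a tile at each square, with every code denoting some tile. Four more planes are markers. In coordinates $(i,j)$ relative to the corner of a block, their intended values are

$$U_1=[i\ge1],\qquad U_2=[i\ge N+1],\qquad U_3=[j\ge1],\qquad U_4=[j\ge N+1].$$

A square is *inside* if its markers read $(1,0,1,0)$. A $3\times3$ pattern is *bad* if its center is inside and one of the following holds:

- the center violates an adjacency constraint with an inside neighbor;
- the center does not hold $t_1$, and it has both a horizontal and a vertical neighbor that are not inside.

The first layer has one channel for each bad pattern. It computes $\mathrm{ReLU}(1-d)$, where $d$ is the Hamming distance to the pattern, an affine function of the $9K$ bits read. Eight further channels compute $U_a$ and $1-U_a$. We scale all $c$ channels by $1/(9K)$, so that every filter has norm at most one. Neither $K$ nor $c$ depends on $N$.

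The first $L_0$ stages pool each channel over a translate of each block. Let $o=\pm\sum_{\ell\le L_0}d_\ell2^{\ell-1}$ with $d_\ell\in\{0,1\}$, and let $o_\ell$ be the corresponding partial sum. Just before pooling, stage $\ell$ replaces $y(i,j)$ by $y(i\pm d_\ell,j)$. By induction, entry $(i,j)$ after stage $\ell$ is the maximum, or the mean, of the zero-extended channel over the square of side $2^\ell$ with corner $(2^\ell i+o_\ell,\,2^\ell j)$. Padding does not disturb this, since a padded entry stands for a square that lies off the board. Columns are shifted in the same way.

The pattern channels get offset zero. For a marker $U$ with threshold $t\in\{1,N+1\}$, the channel $1-U$ gets offset $t$ and the channel $U$ gets offset $t-b$, along the coordinate that $U$ tests. Let $D(B)$ be the mean of the $c$ channels at block $B$ after $L_0$ stages. We claim that $D(B)$ can vanish if and only if the tiling exists.

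($\implies$) Suppose $D(B)=0$. The two windows of each marker cover $B$, so all markers have their intended values on $B$. No bad pattern is centered in $B$. Hence the squares $[1,N]^2$ of $B$ carry the required tiling.

($\impliedby$) Place the tiling in $B$, and give the markers their intended values on $B$ and its neighboring blocks. Then $D(B)=0$. This can be done simultaneously for all blocks whose two indices are multiples of three, that is, for at least a ninth of the blocks.

With max pooling, a nonzero $D(B)$ is at least $\varepsilon_0=1/(9Kc)$. Taking $L=L_0$ and $v=D$ proves the first part.

With average pooling, a nonzero $D(B)$ is at least $\delta=\varepsilon_0/b^2$. Let stage $L_0+1$ compute $\mathrm{ReLU}(\delta-D)\in\{0,\delta\}$. Let every later stage multiply by $g$, and give the output weight $-1$. Then $v$ equals $-\delta g^{L-L_0-1}$ times the fraction of blocks with $D(B)=0$. So $v^*=0$ if there is no tiling, and $v^*\le-\delta g^{L-L_0-1}/9$ otherwise. For fixed $g>1$, some $L=O(\log N)$ makes the latter bound at most $-1$. This proves the second part.

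For the third part, take $L=L_0+1$. The gap is $\Omega(N^{-2})$, so an algorithm polynomial in $I$ and $1/\varepsilon$ would solve the tiling problem in time polynomial in $N$. Membership in **NEXP** follows by guessing the state. □

## 3. METHODOLOGY

From now on, pooling is by averages. We regard the network as a layered graph in which a hidden unit $w$ computes $y_w=\mathrm{ReLU}(z_w)$, with $z_w=\sum_u\theta_{wu}y_u+b_w$. Pooling units have this form because their inputs are nonnegative. Entries of the state are input units. Define the *influences* and the *path norm* by

$$\mu_{\rm out}=1,\qquad \mu_u=\sum_w|\theta_{wu}|\,\mu_w,\qquad \Pi=\sum_{u\text{ input}}\mu_u .$$

A 1-bounded network has $\Pi\le1$.

**Theorem 3.1.** *For every shape there is a deterministic algorithm with the following guarantee. Given an instance with average pooling and arbitrary rational weights, and given $\varepsilon\in(0,1)$, it runs in time $2^{O(1/\varepsilon)}I^{O(1)}$. It returns a compressed description of a valid state $s$, together with $v(s)$, such that*

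$$v(s)\le v^*+\varepsilon\Pi .$$

This section constructs the algorithm and Section 4 analyzes it. Fix $k=2^\kappa\ge4$, which will be of order $1/\varepsilon$, and put $J=kL$.

**Handling ReLU Activations:** Propagate the input intervals $[0,1]$ through the network by interval arithmetic. This gives bounds $z_w^-\le z_w\le z_w^+$ that hold on all states. The *nonlinearity* of $w$ is the length of the negative part of this interval:

$$\eta_w=\mathrm{ReLU}(-z_w^-)-\mathrm{ReLU}(-z_w^+).$$

**Lemma 3.2.** *Summing over all hidden units, $\sum_w\mu_w\eta_w\le\Pi$.*

*Proof.* Let $\omega_w$ be the length of the interval for $y_w$, with $\omega_u=1$ at the inputs. Then

$$\omega_w+\eta_w=z_w^+-z_w^-=\sum_u|\theta_{wu}|\,\omega_u .$$

Multiply by $\mu_w$ and sum over a layer. The right side becomes $\sum_u\mu_u\omega_u$ over the previous layer. These identities telescope, and the sum over the inputs is $\Pi$. □

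Let $e_w(z)=\mathrm{ReLU}(-\hat z)$, where $\hat z$ is $z$ clipped to $[z_w^-,z_w^+]$. The function $e_w$ is 1-Lipschitz, its range has length $\eta_w$, and it is constant on $[z_w^-+\eta_w,\infty)$. The function $\phi_w(z)=z+e_w(z)$ is also 1-Lipschitz and agrees with the ReLU on $[z_w^-,z_w^+]$. We may therefore use $\phi_w$ as the activation of $w$. At the output, $\phi_w$ is the identity.

Suppose numbers $\tilde y_w$ are assigned to all units. Their *defects* relative to a state $s$ are $\delta_w=|\tilde y_w-s_w|$ at the inputs, and $\delta_w=|\tilde y_w-\phi_w(\sum_u\theta_{wu}\tilde y_u+b_w)|$ elsewhere. Since $|\tilde y_w-y_w|\le\delta_w+\sum_u|\theta_{wu}||\tilde y_u-y_u|$, we have

$$|\tilde y_{\rm out}-v(s)|\le\sum_w\mu_w\delta_w. \tag{1}$$

In particular, removing the piece at input $u$ changes $v$ by at most $\mu_u$.

**Handling Convolutions:** The units of stage $\ell$ have *level* $\ell$. The *field* of a unit is the set of squares wired to it, counting filter entries of weight zero. A field of level $\ell$ is a rectangle with sides at most $R2^\ell$, where $R=2mr+1$. Any square region of side $2^\ell$ meets the fields of at most $\Delta$ units of level $\ell$, where $\Delta$ depends only on the shape.

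Let $Q$ be a rectangle on the board. A unit is *inner* if its field lies in $Q$, *outer* if its field misses $Q$, and *crossing* otherwise. For a filling $x$ of $Q$, we run the network with outer units switched off and crossing units made linear:

$$A_w(x)=\sum_u\theta_{wu}B_u(x),\qquad B_w(x)=\begin{cases}y_w(x)&w\text{ inner},\\ 0&w\text{ outer},\\ A_w(x)&w\text{ crossing}.\end{cases}$$

For crossing $w$, put

$$\rho_w=\eta_w+\sum_{u\text{ crossing}}|\theta_{wu}|\,\rho_u .$$

Given a set $\mathcal C$ of fillings of $Q$, let

$$\alpha_w=\min_{x\in\mathcal C}A_w(x),\qquad \bar A_w(x)=\min\{A_w(x)-\alpha_w,\ \rho_w\}.$$

The next lemma bounds the cost of exchanging two fillings, whatever the rest of the board holds.

**Lemma 3.3.** *Let $T$ be a pooling layer, let $x,x'\in\mathcal C$, and let $\xi$ be any filling of the complement of $Q$. Then*

$$|v(x,\xi)-v(x',\xi)|\le\sum_{w\in T}\mu_w|A_w(x)-A_w(x')|+\sum_{\substack{w\text{ crossing}\\ \text{before }T}}\mu_w|\bar A_w(x)-\bar A_w(x')|.$$

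*Proof.* For any two fillings $x_1,x_2$ and any crossing $w$,

$$\big|z_w(x_1,\xi)-z_w(x_2,\xi)-A_w(x_1)+A_w(x_2)\big|\le\rho_w-\eta_w. \tag{2}$$

This follows by induction on the layer. At an inner or outer predecessor $u$, the changes in $y_u$ and $B_u$ agree. At a crossing predecessor they differ by at most $(\rho_u-\eta_u)+\eta_u$, because $y_u=z_u+e_u(z_u)$.

Set $\tilde y_w=y_w(x',\xi)+B_w(x)-B_w(x')$ in the layers before $T$, and $\tilde y_w=y_w(x',\xi)$ in the others. We apply (1) with $s=(x,\xi)$. The defect is zero after $T$, and at inner and outer units before $T$.

Write $z'=z_w(x',\xi)$ and $d=A_w(x)-A_w(x')$. At a non-input unit $w$ in or before $T$, the preactivation computed from $\tilde y$ is $z'+d$. So the defect is at most $|d|$ for $w\in T$. For crossing $w$ before $T$, it equals $|e_w(z'+d)-e_w(z')|$.

To bound this, put $\zeta=z'-A_w(x')+\alpha_w$, and let $x^\circ\in\mathcal C$ attain $\alpha_w$. Applying (2) to $x^\circ$ and $x'$ gives

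$$\zeta+\rho_w\ge z_w(x^\circ,\xi)+\eta_w\ge z_w^-+\eta_w .$$

Thus $f(\tau)=e_w(\zeta+\tau)$ is 1-Lipschitz and constant for $\tau\ge\rho_w$. The defect is $|f(A_w(x)-\alpha_w)-f(A_w(x')-\alpha_w)|$. This equals $|f(\bar A_w(x))-f(\bar A_w(x'))|$, which is at most $|\bar A_w(x)-\bar A_w(x')|$. □

**Handling Pooling:** For a shift $\sigma\in\{0,\dots,2^L-1\}$ and $0\le h\le L$, the *cells* of height $h$ are the nonempty intersections of the board with the squares

$$[2^hi-\sigma,\,2^h(i+1)-\sigma)\times[2^hj-\sigma,\,2^h(j+1)-\sigma).$$

A cell of positive height is the union of at most four children. The board has at most $(q+1)^2$ cells of height $L$. The *rim* of a cell consists of its squares that are adjacent to a board square outside it. We write $T_h$ for the pooling layer of stage $h$.

Let $Z=kL^2+1$, which is odd. We use only the shifts $\sigma=\lfloor2^L\tau/Z\rfloor$ with $0\le\tau<Z$. For such a shift, $\sigma\bmod2^h=\lfloor2^h\tau'/Z\rfloor$, where $\tau'=2^{L-h}\tau\bmod Z$. If $\tau$ is uniform, then so is $\tau'$. Hence, for any $t$ cyclically consecutive residues,

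$$\Pr[\sigma\bmod2^h\text{ is one of them}]\le t/2^h+1/Z. \tag{3}$$

**Handling Game Rules:** If (V3) is imposed and $\kappa\le L$, a square is a *gutter* when one of its coordinates is congruent to $-\sigma$ or $-\sigma-1$ modulo $k$. Otherwise there are no gutters. We keep all gutters empty.

The *Go type* of a filling of a cell $Q$ records:

- the positions and colors of the stones on the rim;
- their partition into groups within $Q$, and which of these groups have a liberty in $Q$;
- whether some group has neither a liberty in $Q$ nor a stone on the rim.

Fillings of the same type satisfy (V3) with the same fillings of the rest of the board. For $h\le\kappa$ there are $2^{O(k)}$ types, since the rim has at most $4k$ squares and the partition is non-crossing. For $h\ge\kappa$ the rim consists of gutters, so there are two types. In both cases, the type of a filling is computed from the types of its children in time polynomial in $k$.

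**Building the Lists:** For each shift, every cell receives a list of fillings. At height zero the list is $\Sigma_p$, or only the empty filling at a gutter. At height $h\ge1$, the set $\mathcal C$ of *candidates* consists of all combinations of members of the children's lists. The *signature* of a candidate $x$ has four parts.

- **(S1)** For each non-outer $w\in T_h$, cut $[\min_{\mathcal C}A_w,\max_{\mathcal C}A_w]$ into $J$ equal intervals and record the one containing $A_w(x)$.
- **(S2)** For each crossing $w$ before $T_h$ of level $h-j$ with $j<\kappa$, cut $[0,\rho_w]$ into $4^{\kappa-j}$ equal intervals and record the one containing $\bar A_w(x)$.
- **(S3)** For each plane, with $M$ pieces in $x$, record $\lfloor\log_{1+1/J}M\rfloor$, or record that $M=0$.
- **(S4)** If (V3) is imposed, record the Go type.

The list keeps one candidate for each signature that occurs. A member is stored as pointers to its children, together with its exact piece counts and its Go type.

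Finally, we try all combinations of members for the cells of height $L$, over all $Z$ shifts, and return a valid combination of least value. The pointers are its compressed description.

## 4. THEORETICAL RESULTS

We prove Theorem 3.1 in three steps. All implied constants depend only on the shape.

**Lemma 4.1.** *Every list has at most $S=2^{O(k)}L^{O(1)}$ members.*

*Proof.* Part (S1) takes at most $J^\Delta$ values. Part (S3) takes $O(JL)^K$ values, and (S4) takes $2^{O(k)}$.

For (S2), the field of a crossing unit contains a rim square, and the rim is covered by $4\cdot2^j$ squares of side $2^{h-j}$. So at most $4\Delta2^j$ units of level $h-j$ are crossing. The number of bits in (S2) is therefore at most

$$\sum_{j<\kappa}4\Delta2^j\cdot2(\kappa-j)\le16\Delta k.\qquad\square$$

**Lemma 4.2.** *The algorithm can be implemented in time $2^{O(k)}I^{O(1)}$.*

*Proof.* There are exponentially many cells, and one signature depends on exponentially many units. Weight sharing removes both difficulties. Fix a shift.

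The *class* of a cell consists of its height, its indices modulo $k$, and the numbers of cells separating it from the four edges of the board, each truncated at $R+2$. There are $O(k^2)$ classes per height, and the class of a cell determines those of its children.

Consider two cells of height $h$ in the same class. In each coordinate, they either have the same index or are both farther than $R2^h$ from the edges. They differ by a translation by multiples of $k2^h$. This translation preserves (V1) and the gutters. It also preserves the non-outer units of level at most $h$, together with the subnetworks that feed them. So we compute one list per class and use it for every cell of the class.

Now let $x$ be a candidate for a cell $Q$ of height $h$, and let $w$ have level $\ell\le h$. The field of $w$ meets $O(1)$ cells of height $\ell-1$. Each of them either lies outside $Q$ or holds a member of its list. The *description* of $w$ gives its layer and channel and, for each of these cells, its position relative to $w$, its class, and its member or the mark "outside".

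There are $(Sk)^{O(1)}$ descriptions per layer. The description of a given unit is found by following $O(L)$ pointers. It determines, up to translation, the subnetwork feeding $w$, the part of the field that lies in $Q$, and the filling of that part. It therefore determines $z_w^\pm$, $A_w(x)$, $B_w(x)$ and $\rho_w$.

We evaluate these numbers by their defining recursions and store the results by description. Each description is expanded once, into $O(1)$ recursive calls. A signature involves $O(k)$ units, so it is computed in time polynomial in $S$, $k$ and $I$.

The same recursion, with $Q$ the whole board, gives the exact final feature map of a combination of top cells, and hence its value. Validity is checked from the stored counts and types. There are at most $S^4$ candidates per class, $S^{(q+1)^2}$ final combinations and $Z$ shifts. Since $L\le I$, and all numbers have bit length polynomial in $I$ and $k$, the bound follows. □

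**Lemma 4.3.** *The returned state has value at most $v^*+O(\Pi/k)$.*

*Proof.* Choose the shift uniformly from our family. We transform an optimal valid state into a valid final combination and bound the expected increase in value.

*Preparation.* First empty the gutters. By (1) and (3), the expected cost is at most $(4/k+2/Z)\Pi\le6\Pi/k$. Next, from each plane with $M$ remaining pieces, remove the $\lfloor3M/k\rfloor$ pieces of least influence. This costs at most $3\Pi/k$. The state is still valid, and every square holds a member of its list.

*Exchanges.* For $h=1,\dots,L$, visit the cells of height $h$ one at a time. Each holds a candidate, which we replace by the list member with the same signature. These exchanges preserve (V1), the empty gutters and (V3).

To check (V2), consider a plane that had $M\le N_a$ pieces before the thinning. If $M<k$, its count in every cell is below $J$, so (S3) preserves the count exactly. If $M\ge k$, at most $M(1-2/k)$ pieces survive the thinning. The exchanges multiply this number by at most $(1+1/J)^L\le1+2/k$, so the count remains at most $M$. We thus end at a valid final combination.

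*Cost of one exchange.* Let $Q$ have height $h$, and apply Lemma 3.3 with $T=T_h$. Let $\pi_w$ be the sum, over paths from inputs in $Q$ to $w$, of the absolute product of the weights. Then $A_w$ varies by at most $\pi_w$. Moreover, $\sum_{w\in T_h}\mu_w\pi_w=\Pi(Q)$, the total influence of the inputs in $Q$. By (S1), the first sum in Lemma 3.3 is at most $\Pi(Q)/J$. Over all cells and heights, these terms total $L\Pi/J=\Pi/k$.

For the second sum, write $\ell_w$ for the level of $w$, and put

$$\lambda(j)=\min\{1,\,4^j/k^2\},\qquad\Lambda(i)=\sum_{j=0}^i\lambda(j).$$

By (S2), and because $\bar A_w\in[0,\rho_w]$, the term of $w$ is at most $\lambda(h-\ell_w)\mu_w\rho_w$. The recursions for $\rho$ and $\mu$ give, by induction on the layer $t$,

$$\sum_{\substack{w\text{ crossing}\\ \text{in layer }t}}\mu_w\rho_w\le\sum_{\substack{u\text{ crossing}\\ \text{in layers}\,\le t}}\mu_u\eta_u .$$

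Each level has at most $m+1$ layers. So the second sum is at most

$$(m+1)\sum_{\substack{u\text{ crossing}\\ \ell_u\le h}}\mu_u\eta_u\,\Lambda(h-\ell_u). \tag{4}$$

*Total cost.* Fix a unit $u$ and a height $h=\ell_u+i$. The unit is crossing for some cell of this height only if a cell boundary cuts its field. By (3), this has probability at most $2(R2^{-i}+1/Z)$. In that event, $u$ is crossing for at most $(R+1)^2$ cells. The expected sum of (4) over all cells and heights is therefore at most a constant times

$$\Big(\sum_u\mu_u\eta_u\Big)\sum_{i=0}^{L-1}\Big(2^{-i}+\frac1Z\Big)\Lambda(i).$$

The first factor is at most $\Pi$ by Lemma 3.2. For the second, $\Lambda(i)\le L$ gives $\sum_i\Lambda(i)/Z\le1/k$, while

$$\sum_{i\ge0}2^{-i}\Lambda(i)=2\sum_{j\ge0}2^{-j}\lambda(j)=2\Big(\sum_{j<\kappa}\frac{2^j}{k^2}+\sum_{j\ge\kappa}2^{-j}\Big)\le\frac6k .$$

The expected total cost is $O(\Pi/k)$. Some shift achieves this bound, and the algorithm tries them all. □

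Taking $k$ to be a sufficiently large power of two of order $1/\varepsilon$ proves Theorem 3.1. □

Equation (1) of [1] lets the batch normalization parameters vary from square to square. An instance must then list them all, so $I\ge n^2$. In this variant we can determine the optimal dependence on $\varepsilon$.

We use Gap-ETH [21, 22] in the following form. For some constants $\delta>0$ and $\beta$, no $2^{o(N)}$-time algorithm distinguishes satisfiable 3-CNF formulas on $N$ variables, each occurring between one and $\beta$ times, from those in which every assignment falsifies a $\delta$ fraction of the clauses. The bound on occurrences comes from the linear-size reduction of [23].

**Theorem 4.4.** *Theorem 3.1 remains true with position-dependent batch normalization. In that variant, under Gap-ETH, there is a shape for which no algorithm approximates $v^*$ within $\varepsilon$ in time $2^{o(1/\varepsilon)}I^{O(1)}$, even for 1-bounded networks with average pooling.*

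*Proof.* Only Lemma 4.2 used weight sharing. We can now give every cell its own list and compute signatures by ordinary forward passes.

For the lower bound, take a formula with $N$ variables and $M=\Theta(N)$ clauses. We may assume that no clause contains a variable twice. Use a board of side $n=2^L=\Theta(N)$ with two planes $X$ and $Y$, and let all states be valid. For rows $1\le i\le N$ and columns $0\le j<M$, impose the tests

$$X_{ij}=X_{i,j-1}\ \ (j\ge1),\qquad Y_{0j}=0,\qquad Y_{Nj}=1,\qquad Y_{ij}\le Y_{i-1,j}+\chi_{ij}.$$

Here $\chi_{ij}$ is $X_{ij}$, $1-X_{ij}$ or $0$, according as clause $j$ contains variable $i$, its negation, or neither.

Failures of these tests are indicated by ReLUs of seven filters, each of norm at most three. Batch normalization supplies the biases, scales a filter by $1/3$ where its test applies, and zeroes it elsewhere. All later convolutions are identities, and the output averages the seven channels. Thus $v=F/(21n^2)$, where $F$ counts the failed tests.

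A satisfying assignment gives $F=0$: copy it along the rows, and let $Y_{ij}$ indicate that one of the first $i$ variables satisfies clause $j$.

Conversely, read an assignment from column zero of $X$, and suppose that it falsifies clause $j$. If all $Y$-tests in column $j$ pass, then $\chi_{ij}=1$ for some $i$. Hence $X_{ij}\ne X_{i0}$, and an $X$-test fails in row $i$. Each failed test accounts in this way for at most $\beta$ clauses. A negative instance therefore has $F\ge\delta M/\beta$, and so $v^*=\Omega(1/N)$. Taking $\varepsilon=\Theta(1/N)$ completes the proof. □

## 5. CONCLUSION

For 1-bounded CNNs of constant shape, the choice of pooling decides whether the minimum value can be approximated to any constant error in polynomial time or is **NEXP-hard** to approximate. With average pooling, the same transition occurs as soon as the filter bound exceeds one. The restriction to average pooling in [1] thus has a justification that does not depend on any encoding.

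Our results are worst-case statements, and we report no experiments. The constants in the algorithm are large, and the path norm of a trained network can far exceed the range of its value head. We have proved the exponent $1/\varepsilon$ optimal only for position-dependent normalization. Whether it is optimal with fully shared parameters remains open, as does the complexity when the layers are bounded in spectral norm.
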